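# A Short Proof of the Optimal Merging Rule for Lossless Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the merging theorem of Charalambous, Charalambous and Rezaei. For a finite source with positive probabilities, that theorem identifies the real-valued codeword lengths which minimize a convex combination of maximum and average length under the Kraft inequality. The proof has two steps. Optimality follows by bounding the maximum length below by an average and applying $\ln u\le u-1$. The entire merging rule then follows from one comparison of two values of an increasing function. No Karush–Kuhn–Tucker conditions, minimax theorem, differentiation or induction are used. The same argument shows that the optimum is unique, gives every merging point in closed form, and covers equal probabilities when a symbol is counted as merged once its codeword is a longest one.

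## I. Introduction

Lossless variable length codes have been designed for many pay-offs, including the average codeword length [1], exponential averages of the length [2], and the maximum redundancy [3]. Charalambous, Charalambous and Rezaei [4], [5] considered a convex combination of the maximum and the average length. Their main result [5, Theorem 1] describes the optimal real-valued lengths through a vector of weights. As the emphasis on the maximum grows, the smallest weights merge at recursively computed points, until all weights are equal.

The objective here is to prove that theorem in full by a simpler argument. The only facts taken as known are the intermediate value theorem and the inequality $\ln u\le u-1$ for $u>0$, which is strict unless $u=1$.

### A. Problem Formulation and Discussion of Results

Let $\mathcal X=\{x_1,\dots,x_n\}$ be a source alphabet with probability vector $\mathbf p$. Write $p_i\triangleq p(x_i)$ and assume throughout, as in [5], that
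$$p_1\ge p_2\ge\dots\ge p_n>0 .$$
The code alphabet has $D\ge2$ letters, and both $\log$ and the entropy $\mathbb H$ are taken to base $D$. A length vector $\mathbf l\in\mathbb R_+^n$ is *admissible* if it satisfies the Kraft inequality $\sum_x D^{-l(x)}\le1$.

**Problem 1** ([5]). For $\alpha\in[0,1]$, minimize over admissible $\mathbf l$ the pay-off
$$\mathbb L_\alpha(\mathbf l,\mathbf p)\triangleq\alpha\|\mathbf l\|_\infty+(1-\alpha)\sum_{x\in\mathcal X}p(x)l(x),\qquad \|\mathbf l\|_\infty\triangleq\max_{x\in\mathcal X} l(x).$$

The *optimal weights* are the numbers $D^{-l(x)}$ at a minimizer. There is *no compression* when they are all equal.

Lemma 1 below shows that Problem 1 has exactly one solution and identifies it. Theorem 1 gives the three assertions of [5, Theorem 1]: the piecewise linear formula for the weights, the recursion for the merging points $\alpha_k$, and the value $\alpha_{\max}$ at which compression ends. All three come from the closed form
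$$\alpha_k=1-\frac{1}{\sum_{x}\max\{p(x),p_{n-k}\}} .$$

### B. Relations to Literature

The proof in [5] rests on three lemmas. The first solves the Karush–Kuhn–Tucker (KKT) conditions in terms of the unknown set of longest codewords. The second differentiates the weights with respect to $\alpha$. The third argues by induction that merged weights remain merged. The present proof needs none of these steps, because it treats each $\alpha$ on its own.

The closest earlier argument, and the shortest known to the present author, is [5, Appendix B], which is credited there to a reviewer. It introduces an auxiliary variable and $n+1$ multipliers, and reduces the KKT system to a waterfilling equation. It does not go on to derive the merging points or $\alpha_{\max}$. The weights (1) below are taken from that appendix, and the surplus $s(x)$ in Lemma 1 coincides with its multiplier $\lambda(x)$. Here the single inequality (2), followed by the textbook Gibbs inequality [1], replaces the KKT theorem and the solution of its equations. The KKT and merging methods are also applied in [6] to a total variation class of sources, with explicit merging points for that problem.

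Another route starts from the fact that $\mathbb L_\alpha$ is the worst average length over the sources $(1-\alpha)\mathbf p+\alpha\mathbf q$, with $\mathbf q$ an arbitrary probability vector. Minimax duality [7], [8], used for other nonlinear length costs in [9], turns Problem 1 into a constrained entropy maximization of the kind studied in [10], which must then be solved. Lemma 1 avoids both steps. It does use Topsøe's idea [7] of certifying a code by a distribution that is least favorable for its own Shannon lengths.

Locating a water level by testing it against the floor heights is also standard; see [11], and [12] for the related projection onto a simplex. The observation that shortens the present proof is that this test factors as $1-\alpha$ times a constant, so one evaluation settles it for all $\alpha$. Expressions equivalent to the resulting closed form appear for $k=1,2$ in [5, Remark 1]. Thus the theorem and the tools are known, and the contribution is the short proof.

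Section II contains the whole proof. Section III records the resulting codeword lengths, Section IV checks the formulas on two sources, and Section V concludes.

## II. Optimal Weights and Merging Rule

This section first defines the weights and verifies that they are optimal, and then determines when they merge.

Fix $\alpha\in[0,1]$ and define
$$F_\alpha(t)\triangleq\sum_{x\in\mathcal X}\max\{(1-\alpha)p(x),\,t\},\qquad t\ge(1-\alpha)p_n .$$
This function is continuous and starts at $1-\alpha\le1$. It is strictly increasing and unbounded, since every term is nondecreasing and the term of $x_n$ equals $t$. Hence there is a unique $w_\alpha^*$ with $F_\alpha(w_\alpha^*)=1$, and
$$w_\alpha(x)\triangleq\max\{(1-\alpha)p(x),\,w_\alpha^*\}\tag{1}$$
is a probability vector. Its smallest entry is $w_\alpha(x_n)=w_\alpha^*$. This entry is positive, being at least $(1-\alpha)p_n$ for $\alpha<1$ and equal to $1/n$ for $\alpha=1$.

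**Lemma 1.** *For every $\alpha\in[0,1]$, the unique solution of Problem 1 is $l_\alpha^\dagger(x)=-\log w_\alpha(x)$, and its pay-off is $\mathbb H(\mathbf w_\alpha)$.*

*Proof.* The surplus $s(x)\triangleq w_\alpha(x)-(1-\alpha)p(x)$ is nonnegative and sums to $\alpha$. So every admissible $\mathbf l$ satisfies $\alpha\|\mathbf l\|_\infty\ge\sum_x s(x)l(x)$, that is,
$$\mathbb L_\alpha(\mathbf l,\mathbf p)\ge\sum_x w_\alpha(x)l(x).\tag{2}$$
The admissible vector $\mathbf l_\alpha^\dagger$ gives equality, because by (1) a symbol with $s(x)>0$ has the smallest weight and hence the largest length. Its pay-off is therefore $\mathbb H(\mathbf w_\alpha)$.

For any other admissible $\mathbf l$, some ratio $D^{-l(x)}/w_\alpha(x)$ differs from $1$. Then $\ln u\le u-1$ gives
$$\Big(\mathbb H(\mathbf w_\alpha)-\sum_x w_\alpha(x)l(x)\Big)\ln D=\sum_x w_\alpha(x)\ln\frac{D^{-l(x)}}{w_\alpha(x)}<\sum_x D^{-l(x)}-1\le0 ,$$
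and (2) yields $\mathbb L_\alpha(\mathbf l,\mathbf p)>\mathbb H(\mathbf w_\alpha)$. ∎

Call a symbol $x$ *merged* at $\alpha$ if $w_\alpha(x)=w_\alpha^*$, that is, if its optimal length is the maximum one. For $0\le k\le n-1$, let $\alpha_k$ be the least $\alpha\in[0,1]$ at which $x_{n-k}$ is merged; the proof below shows that it exists. Set $\alpha_n\triangleq1$, and define
$$\mathcal U_k\triangleq\{x_{n-k},\dots,x_n\},\qquad P_k\triangleq\sum_{x\in\mathcal U_k^c}p(x),\qquad Z_k\triangleq\sum_{x\in\mathcal X}\max\{p(x),p_{n-k}\}.$$
Thus $|\mathcal U_k|=k+1$ and $1=Z_0\le Z_1\le\dots\le Z_{n-1}=np_1$.

**Theorem 1.** *In Problem 1, the merging points are $\alpha_k=1-1/Z_k$ for $0\le k\le n-1$. For $\alpha\in[\alpha_k,\alpha_{k+1})$, the set of merged symbols is $\mathcal U_k$ and the optimal weights are*
$$w_\alpha(x)=\begin{cases}(1-\alpha)p(x),&x\in\mathcal U_k^c,\\[2pt] w_{\alpha_k}^*+(\alpha-\alpha_k)\dfrac{P_k}{k+1},&x\in\mathcal U_k.\end{cases}\tag{3}$$
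*The merging points satisfy $\alpha_0=0$ and*
$$\alpha_{k+1}=\alpha_k+(1-\alpha_k)\,\frac{p_{n-k-1}-p_{n-k}}{\frac{P_k}{k+1}+p_{n-k-1}},\qquad 0\le k\le n-2.\tag{4}$$
*There is no compression exactly when $\alpha\in[\alpha_{\max},1]$, where*
$$\alpha_{\max}=\alpha_{n-1}=1-\frac1{np_1}.\tag{5}$$

*Proof.* By Lemma 1 the optimal weights are (1). Since $F_\alpha$ is strictly increasing, $F_\alpha(w_\alpha^*)=1$, and $F_\alpha\big((1-\alpha)p_{n-k}\big)=(1-\alpha)Z_k$,
$$x_{n-k}\text{ is merged}\iff(1-\alpha)p_{n-k}\le w_\alpha^*\iff(1-\alpha)Z_k\le1.\tag{6}$$
Hence $\alpha_k=1-1/Z_k$, these points are nondecreasing from $\alpha_0=0$, and $x_{n-k}$ is merged exactly when $\alpha\ge\alpha_k$. All weights are equal exactly when $x_1$ is merged, which gives (5).

For $\alpha\in[\alpha_k,\alpha_{k+1})$ the merged set is therefore $\mathcal U_k$, and every other symbol has weight $(1-\alpha)p(x)$. The weights sum to one, so
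$$(k+1)\,w_\alpha^*=1-(1-\alpha)P_k.\tag{7}$$
Subtracting the same identity at $\alpha=\alpha_k$ gives (3).

Finally, for $k\le n-2$, splitting the sums over $\mathcal U_k^c$ and $\mathcal U_k$ gives $Z_k=P_k+(k+1)p_{n-k}$ and $Z_{k+1}=P_k+(k+1)p_{n-k-1}$. Therefore
$$\frac{\alpha_{k+1}-\alpha_k}{1-\alpha_k}=\frac{Z_{k+1}-Z_k}{Z_{k+1}}=\frac{(k+1)(p_{n-k-1}-p_{n-k})}{P_k+(k+1)p_{n-k-1}},$$
which is (4). ∎

**Remark 1.** By (4), the points $\alpha_0,\dots,\alpha_{n-1}$ are always those produced by the recursion of [5]. In that paper $\alpha_k$ is introduced as the first $\alpha$ at which $x_{n-k}$ and $x_{n-k+1}$ have equal weights. If $p_{n-k}>p_{n-k+1}$, then by (1) these weights are equal exactly when $x_{n-k}$ is merged, so the two definitions agree.

If $p_{n-k}=p_{n-k+1}$, the wording of [5] taken literally gives $\alpha_k=0$, whereas its recursion gives $\alpha_k=\alpha_{k-1}$. For instance, the recursion gives $\alpha_1=\alpha_2=1/6$ for $\mathbf p=(2,2,1)/5$. The definition used here agrees with the recursion in this case too, and a tie only makes one of the intervals in Theorem 1 empty.

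### A. Computing the Optimal Weights

Test (6) can be applied without computing any merging point. Starting from $Z_0=1$, form
$$Z_{k+1}=Z_k+(k+1)(p_{n-k-1}-p_{n-k}),$$
and take the largest $k\le n-1$ with $(1-\alpha)Z_k\le1$. The level $w_\alpha^*$ is then given by (7), and the weights by (1). For sorted probabilities this takes $\mathcal O(n)$ arithmetic operations, the same order as [5, Algorithm 1].

## III. Optimal Codeword Lengths

This section recovers two further statements of [5], namely its Theorem 2 and its Proposition 1.

**Theorem 2.** *For $0\le k\le n-1$ and $\alpha\in[\alpha_k,\alpha_{k+1})$, the unique solution of Problem 1 is*
$$l_\alpha^\dagger(x)=\begin{cases}-\log\big((1-\alpha)p(x)\big),&x\in\mathcal U_k^c,\\[4pt] -\log\dfrac{\alpha+(1-\alpha)\sum_{y\in\mathcal U_k}p(y)}{k+1},&x\in\mathcal U_k.\end{cases}$$
*For $\alpha\in[\alpha_{\max},1]$, every optimal length equals $\log n$.*

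*Proof.* Apply Lemma 1 and Theorem 1, and substitute $P_k=1-\sum_{y\in\mathcal U_k}p(y)$ in (7). ∎

**Proposition 1.** *The optimal pay-off $\mathbb H(\mathbf w_\alpha)$ of Problem 1 is concave and nondecreasing on $0\le\alpha\le1$.*

*Proof.* For each admissible $\mathbf l$, the pay-off is affine in $\alpha$ with slope $\|\mathbf l\|_\infty-\sum_xp(x)l(x)\ge0$. A pointwise minimum of such functions is concave and nondecreasing. ∎

## IV. Illustrative Examples

The two sources of [5, Section IV] provide a check on the closed form.

### A. Distinct Probabilities

For $\mathbf p=(8,4,2,1)/15$,
$$(Z_0,\dots,Z_3)=\tfrac1{15}(15,16,20,32),\qquad(\alpha_0,\dots,\alpha_3)=\big(0,\tfrac1{16},\tfrac14,\tfrac{17}{32}\big).$$
This agrees with the values $\alpha_1=1/16$ and $\alpha_{\max}=0.53125$ in [5]. At $\alpha=1/6$ the weights are $(\tfrac49,\tfrac29,\tfrac16,\tfrac16)$. The surplus is $(0,0,\tfrac1{18},\tfrac19)$, which sums to $\alpha$ and lies on the two longest codewords.

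### B. Repeated Probabilities

For $\mathbf p=(9,5,4,2,2,2,1,1)/26$,
$$(Z_0,\dots,Z_7)=\tfrac1{26}(26,26,28,28,28,38,44,72),$$
$$(\alpha_0,\dots,\alpha_7)=\big(0,0,\tfrac1{14},\tfrac1{14},\tfrac1{14},\tfrac6{19},\tfrac9{22},\tfrac{23}{36}\big).$$
The three symbols of probability $2/26$ merge together at $\alpha=1/14$. The last point, $23/36\approx0.6389$, is the value reported in [5].

## V. Conclusion and Future Directions

For real-valued lengths on a finite alphabet, the merging theorem follows from the lower bound (2), the Gibbs inequality and the test (6). The bound $\mathbb H(\mathbf w_\alpha)$ also applies to integer lengths, and rounding $\mathbf l_\alpha^\dagger$ upward exceeds it by less than one. The exact integer problem, for which [5] asks for a Huffman-like algorithm, is not treated here.
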